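# THE ASYMPTOTIC MINIMAX LOSS OF THE MANY ARMED BANDIT WITH SUBGAUSSIAN OUTCOMES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $K$ experiments, or arms, have independent outcomes with unknown distributions from a class $\mathcal F$ and with means $\mu_1,\dots,\mu_K$. At each of $n$ steps an experimenter chooses one arm, possibly at random, in the light of the earlier outcomes. The loss of his strategy is $n\max\mu_i$ minus the expected sum of the outcomes. Let $R(K,n;\mathcal F)$ be the minimax loss.

The problem goes back to Robbins [10]. For two arms Vogel [11] studied strategies which sample until a random walk meets a barrier and then keep to one arm. He found a saddle-point of their approximate loss-function, and used it in [12] to enclose the minimax loss between two multiples of $n^{1/2}$. For later work with fixed $K$ see Bather [5], Kolnogorov [7] and Adusumilli [2].

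For many arms the order of the minimax loss is $(Kn)^{1/2}$. With outcomes in $[0,1]$, Auer, Cesa-Bianchi, Freund and Schapire [4] proved a lower bound with the factor $1/20$, and Audibert and Bubeck [3] an upper bound of the same order. The best upper factor known to us is $\sqrt2$, due to Zimmert and Lattimore [15]. Hassidim, Kupfer and Singer [6] obtain sharp constants for the different problem of selecting a nearly best arm. We know of no earlier proof that $R/(Kn)^{1/2}$ has a limit.

The purpose of this paper is to show that it has one, and to identify the limit. Let the means lie in $[0,1]$ and let $\sigma$ be fixed. We prove that
$$R(K,n;\mathcal F)\sim c\,\sigma\,(Kn)^{1/2}\qquad(K\to\infty,\ n/K\to\infty),$$
with no further relation between $K$ and $n$. The same $c$ serves for normal outcomes of variance $\sigma^2$, for binomial (zero-one) outcomes with $\sigma=\frac12$, and for the class of all $\sigma$-subgaussian outcomes. It is given by a minimax formula involving stopping times of a single Wiener process. We do not obtain $c$ in closed form, but we show that
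$$0.902<c<1.042 .$$
For binomial outcomes, and for arbitrary outcomes in $[0,1]$, the limit of $R/(Kn)^{1/2}$ therefore lies between $0.451$ and $0.521$.

The strategies which approach the limit have the two parts of Vogel's design: a search by sequential tests, followed by the use of one arm alone. Three other ideas are borrowed. Sequential search for one drifting process among many was studied by Posner and Rumsey [9] and Zigangirov [14]. Sampling in inverse proportion to a gap, which appears in Section 4, occurs in Abe and Long [1]. Replacing many arms by one arm with an averaged time budget is in the spirit of Whittle [13].

Section 2 collects auxiliary material. In Section 3 we define $c$ and state the main theorem. Section 4 gives the numerical bounds. The lower half of the main theorem is proved in Section 5 and the upper half in Section 6.

**2. Some remarks about scale and preliminary sampling.** Let $\mathcal S(\sigma)$ be the class of distributions with mean $\mu\in[0,1]$ and $Ee^{\theta(Z-\mu)}\le e^{\sigma^2\theta^2/2}$ for all $\theta$. Put $N=n/K$. The symbol $o(1)$ refers to $K,N\to\infty$ and is uniform over $\mathcal S(\sigma)$.

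We measure time in units of $N$ steps and divide all outcomes by $\sigma N^{1/2}$. An arm then has the *drift* $y=\mu N^{1/2}/\sigma$. If $S(t)$ is its total after time $t$, then
$$\exp\{\theta(S(t)-yt)-\theta^2t/2\}\quad\text{is a supermartingale.}\tag{2.1}$$
Let $y^*=\max y_i$, and call $\Delta_i=y^*-y_i$ the *gap* of arm $i$. A time $T_i$ spent on this arm *costs* $\Delta_iT_i$. The loss divided by $\sigma(Kn)^{1/2}$ is
$$L=K^{-1}\sum\Delta_iE(T_i),\qquad \sum T_i=K .$$

One step costs at most $1/(\sigma N^{1/2})$, so we may neglect the rounding of times to whole steps. A procedure that would need more than $n$ steps is cut off, which cannot increase its cost. Different parts of a strategy use different outcomes, and we may imagine all of these drawn in advance.

We use one published result, the bound for the strategy MOSS of [3] given in [8, Theorem 9.1]. In our units it says that, if MOSS is run on $k$ arms for a time $T$, its expected cost relative to the best of these arms is at most
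$$39(kT)^{1/2}+k/(\sigma N^{1/2}).\tag{2.2}$$
By the *choice* of such a run we mean the arm used at a uniformly drawn step. Its expected gap, relative to the same arms, is at most (2.2) divided by $T$.

Next we adapt Vogel's paired sampling. Let $0<b<1$ and $s=b^3$. In a *duel*, a holder and a challenger are sampled in pairs, each for a time at most $s$. The holder wins as soon as its total leads by $b$ or more. If this does not happen, the challenger wins.

LEMMA 1: *Let $g\neq0$ be the drift of the holder minus that of the challenger, and let $\pi$ be the probability that the worse arm wins. Then $g^2\pi$ is bounded by a constant depending only on $b$, and*
$$|g|\pi\le b^{-1}e^{-1/(4b)}\quad(g<0),\qquad g\pi\le 2b^{-2}\quad(g>0).$$
*For every $g$, the expected cost is at most $2b^3\Delta+6b+o(1)$, where $\Delta$ is the gap of the holder.*

PROOF: Let $Z(t)$ be the holder's lead minus $gt$. By (2.1), $\exp(\theta Z-\theta^2t)$ is a supermartingale. For $g<0$ the maximal inequality with $\theta=|g|+b/(2s)$ gives $\pi\le\exp(-|g|b/2-1/(4b))$.

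For $g>0$ the probability that the holder has not won by time $t\geq b/g$ is at most $\exp(-(gt-b)^2/(4t))$. Taking $t=s$ shows that $g^2\pi$ is bounded and that $g\pi\le b/s+s^{-1/2}\le 2b^{-2}$. For $t\ge2b/g$ the same probability is at most $e^{-g^2t/16}$. Hence $g$ times the expected duration is at most $\min(gs,\,2b+16/g)+o(1)\le6b+o(1)$. The rest of the cost, and all of it if $g\le 0$, is at most $2s\Delta$. ∎

For any set of $K$ arms define $D\ge1$ by $D^2=1+K^{-1}\sum\Delta_i^2$.

LEMMA 2: *Suppose that for each $\varepsilon>0$ and all large $K,N$ there is a strategy with $L\le\gamma+\varepsilon D^2$ for all arms from $\mathcal S(\sigma)$. Then*
$$\limsup \frac{R(K,n;\mathcal S(\sigma))}{\sigma(Kn)^{1/2}}\le\gamma .$$

PROOF: Run MOSS twice on all arms, each time for a time $b^2K$. This adds at most $80b$ to $L$. The two choices have independent gaps $u_1,u_2$ with means at most $40/b$, so that $E\min(u_1,u_2)^2\le(40/b)^2$. Let the choices duel, and let $u$ be the gap of the winner. By Lemma 1, $E(u)\le42b^{-2}$, and $E(u^2)$ is bounded in terms of $b$.

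Now let each of the $K$ arms challenge this winner. All the duels together add $O(b)+o(1)$ to $L$. Regard their $K$ winners as a new set of arms, repeated arms being counted separately. By Lemma 1 the new set has $E(D^2)\le C(b)$, and its best drift falls short of $y^*$ by at most $b^{-1}e^{-1/(4b)}$ in the mean. Applying the assumed strategy to the new set gives
$$L\le\gamma+\varepsilon C(b)+O(b)+b^{-1}e^{-1/(4b)}+o(1).$$
Choose first $b$ and then $\varepsilon$ small. ∎

LEMMA 3: *Fix $s,\varepsilon>0$. From the outcomes of an arm during a time $(1+\varepsilon)s$ one can construct, with the help of randomization, a process on $[0,s]$ whose law is within $o(1)$ in total variation of that of a Wiener process with drift $y$ and unit variance.*

PROOF: Let $S$ be the total. Let $v\le1$ be the variance of an original outcome divided by $\sigma^2$, and let $\hat v$ be the corresponding sample variance, truncated at 1. With an independent standard normal $\xi$ put
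$$Z=S/(1+\varepsilon)+\{s-s\hat v/(1+\varepsilon)\}^{1/2}\xi .$$
It suffices to consider sequences of distributions along which $v$ converges, say to $v_0$. The fourth central moments are bounded. Hence $\hat v\to v_0$ in probability, and $S/(1+\varepsilon)-ys$ is asymptotically normal with variance $sv_0/(1+\varepsilon)$.

The density of $Z-ys$ at any point is the expectation of a bounded continuous function of these two quantities. It therefore tends to the normal density with variance $s$, and Scheffé's lemma gives convergence in total variation. Join $0$ to $Z$ by a Brownian bridge. ∎

**3. The limiting loss-function.** We describe a game in which almost all arms form a known population and a few better arms are hidden among them. The data of the game, known to the player, are:

- a distribution $G$ with finite support in $(-\infty,0]$;
- a finite set $X\subset(0,\infty)$;
- an integer $q\ge1$ and a number $M>0$.

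Let $P_y$ be the law of $(W,U)$, where $W$ is a Wiener process with drift $y$ and unit variance, and $U$ is independent and uniform on $(0,1)$. Under $P_G$ the drift is a random variable $Y$ with distribution $G$. A *rule* is a stopping time $\tau\le M$ of $W$, which may also depend on $U$.

Nature chooses a list $x_1,\dots,x_p$ from $X$, with $0\le p\le q$ and repetitions allowed. Its entries carry independent pairs $(W^i,U^i)$ with laws $P_{x_i}$. The player announces rules $\tau_1\le\tau_2\le\cdots$ one after another. Entry $i$ is *found* at the first move $j$ with $\tau_j(W^i,U^i)=M$. After each move the player is told the values just found, and nothing else. He stops after a bounded number of moves.

Let $\tau$ be his last rule ($\tau=0$ if he makes no move). Let $m$ be the largest of $0$ and the values found, and let $x^*=\max(0,x_1,\dots,x_p)$. His loss is
$$\Lambda=E_G[(x^*-Y)\tau]+(x^*-m)\,(1-E_G\tau)^+ .\tag{3.1}$$
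Here $E_G$ is computed with the rule $\tau$ held fixed. The first term is the cost of applying the rule to the whole population. The second is the cost of spending the remaining time on the best arm known, an arm of drift $0$ being available from the start.

A *plan* is a finite mixture of pure ways of playing. Nature has only finitely many lists, so by Carathéodory's theorem more general mixtures give nothing new. Put
$$v(G,X,q,M)=\inf_{\text{plans}}\ \max_{\text{lists}}E(\Lambda),\qquad c=\sup_{G,X,q,M}v(G,X,q,M).\tag{3.2}$$

THEOREM 1: *Fix $\sigma>0$ and let $\mathcal F\subset\mathcal S(\sigma)$. Suppose either that $\mathcal F$ contains all normal distributions with variance $\sigma^2$ and mean in $[0,1]$, or that $\sigma=\frac12$ and $\mathcal F$ contains all distributions on $\{0,1\}$. Then*
$$\frac{R(K,n;\mathcal F)}{\sigma(Kn)^{1/2}}\to c\qquad\text{as }K\to\infty\text{ and }n/K\to\infty .$$

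This follows from Theorems 4 and 5 below. By Hoeffding's lemma all distributions on $[0,1]$ belong to $\mathcal S(\frac12)$, so that class is included.

**4. A minimax theorem and bounds for the limiting loss-function.**

THEOREM 2: *If the supremum in (3.2) is restricted to $q=1$, its value is*
$$c_1=\max_{x>0}\ \frac2x\,(1-e^{-x^2/2})=0.9025\cdots.$$

THEOREM 3: $\quad c_1\le c\le\frac9{10}+\frac34e^{-5/3}=1.0416\cdots.$

The two proofs share one family of plans, and we give them together.

(i) *The lower bound.* Let $G$ be concentrated at $0$, and let the list consist of one value $x$. Take a rule with $E_0\tau\le t\le1$. Then $\beta=P_0(\tau<M)\ge1-1/M$. Since $E_0W(\tau)=0$, Hölder's inequality gives
$$|E_0[W(\tau);\tau<M]|=|E_0[W(M);\tau=M]|\le(3/M)^{1/4}.$$
By a change of measure and Jensen's inequality,
$$P_x(\tau<M)=E_0[e^{xW(\tau)-x^2\tau/2};\tau<M]\ge\beta\exp\{-(x^2t/2+x(3/M)^{1/4})/\beta\}.$$
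As $M\to\infty$ the right side tends to $e^{-x^2t/2}$, uniformly in $t$ and in the rule.

For a pure plan let $\tau_1,\tau_2,\dots$ be the rules announced while nothing is found. By (3.1) the loss is at least $xE_0\tau_j$ if the entry is found at move $j$, and at least $x$ if it is never found. Therefore
$$E(\Lambda)\ge x\int_0^1P(\text{no move with }E_0\tau_j\le t\text{ finds the entry})\,dt .$$
Letting $M\to\infty$, we see that the supremum for $q=1$ is at least $x\int_0^1e^{-x^2t/2}dt$ for every $x$. Thus it is at least $c_1$.

(ii) *Barrier plans.* Consider any game. Take $0\le\alpha<\lambda$ and a small $d$ of which both are integer multiples. Let $r$ be the least nonnegative number with
$$\int\frac{G(dy)}{r-y}\le\frac1\lambda ,$$
where $1/0=\infty$. Equality holds if $r>0$. Before move $j$ let $r_j$ be the larger of $r$ and the current value of $m$. Put $T_0=0$ and
$$T_j=\inf\{t>T_{j-1}:\ W(t)-W(T_{j-1})-r_j(t-T_{j-1})=-d\},$$
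which may be infinite. The player announces $\min(T_j,M)$. After $j$ moves we say that he is at *depth* $jd$. He stops at the first depth $A\ge\alpha$ at which $m>r$, and at depth $\lambda$ at the latest.

Wald's identity gives
$$\theta_j:=E_G(T_j-T_{j-1})=d\int\frac{G(dy)}{r_j-y}\le \frac d\lambda,\qquad E_G[(x^*-Y)(T_j-T_{j-1})]=d+(x^*-r_j)\theta_j .$$
Since $\sum\theta_j\le1$, we have $\Lambda=x^*-m+E_G[(m-Y)\tau]$. This can only increase if the truncation at $M$ is removed. Also $\theta_j<d/\lambda$ is possible only when $r_j\le m$. Consequently
$$\Lambda\le A+\frac d\lambda\sum_j(x^*-r_j)+(x^*-m)(1-A/\lambda).\tag{4.1}$$
If $x^*\le r$, then $A=\lambda$ and $\Lambda\le\lambda$.

Suppose $x^*>r$. Single out one entry of value $x^*$, and condition on the paths of all others. Consider the course the plan takes if this entry is never reported. It has a final depth $a\in[\alpha,\lambda]$, levels $r_j\le x^*$, and a final value $\bar m$ of $m$. Put $w(z)=x^*-r_j$ for $(j-1)d\le z<jd$, and
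$$Q(z)=\exp\Big(-2\int_0^zw\Big).$$

A Wiener process with drift $w\geq0$ ever falls by $d$ below its starting point with probability $e^{-2wd}$. So the entry is still hidden after $j$ moves with probability at most $Q(jd)$. Once it is found, all later differences $x^*-r_j$ and $x^*-m$ vanish, and the plan goes on only if it has not yet reached depth $\alpha$. Taking expectations in (4.1), and using $\int_0^awQ=(1-Q(a))/2$, we get
$$E(\Lambda)\le\alpha+\int_\alpha^aQ+\frac{1-Q(a)}{2\lambda}+Q(a)(x^*-\bar m)\Big(1-\frac a\lambda\Big)+O(d).\tag{4.2}$$
The constant in $O(d)$ depends only on $\lambda$ and $\max X$. We let $d\to0$ and omit this term.

(iii) *The saddle-point for $q=1$.* Take $\alpha=0$. There are no other entries, so $a=\lambda$ and $w$ is constant. Put $t=2\lambda w$ and $\psi(t)=t/(1-e^{-t})$. The bound (4.2) becomes
$$(2\lambda^2+t)/(2\lambda\psi(t)),$$
and the case $x^*\le r$ corresponds to $t=0$.

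Let $x_0=1.585\cdots$ maximize $x/\psi(x^2/2)$, whose maximum is $c_1$, and put $t_0=x_0^2/2$. Then $\psi(t_0)=2t_0\psi'(t_0)$. The function $\psi(t)=\frac t2+\frac t2\coth\frac t2$ is convex, so $\psi(t)\ge\psi'(t_0)(t_0+t)$. With $\lambda=x_0/2$ the bound is therefore at most $1/(x_0\psi'(t_0))=c_1$. This proves Theorem 2.

(iv) *Arbitrary $q$.* Now the first entry found need not be the best, and we require a minimum depth. Take $\lambda=1$ and $\alpha=0.4$.

If $a=\alpha$, then $\bar m\ge r_j$ for all $j$. With $w=x^*-\bar m$ we have $Q(a)\le e^{-0.8w}$, and (4.2) is at most
$$0.9+\max_{w\ge0}\ e^{-0.8w}(0.6w-0.5)=0.9+0.75\,e^{-5/3}.\tag{4.3}$$

If $a>\alpha$, then all $r_j$ equal $r$, and either $\bar m>r$ or $a=1$. With $w=x^*-r$, (4.2) is at most
$$F(a)=0.4+\int_{0.4}^ae^{-2wz}dz+\tfrac12(1-e^{-2wa})+we^{-2wa}(1-a).$$
The derivative $F'(a)=e^{-2wa}\{1-2w^2(1-a)\}$ can change sign only from minus to plus. Hence $F(a)\le\max(F(0.4),F(1))$, and $F(0.4)$ is covered by (4.3).

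To bound $F(1)$ put $u=e^{-2w}$. For $0\le z\le1$, the tangent to $u^z$ at $u=0.6$ and the inequality $0.6^z\le1-0.4z$ give
$$u^z\le(1-0.4z)(1-z+zu/0.6).$$
The integral of the right side over $[0.4,1]$ is $0.1368+0.492u$. Thus $F(1)\le0.9+0.1368+(0.492-0.5)u\le1.0368$, which is less than (4.3). This proves Theorem 3. ∎

**5. The loss-function for normal and binomial arms.**

THEOREM 4: *Under the assumptions of Theorem 1, $\liminf R(K,n;\mathcal F)/(\sigma(Kn)^{1/2})\ge c$.*

PROOF: Fix a game $(G,X,q,M)$ and a small $\varepsilon>0$. We shall turn an arbitrary strategy into a plan with nearly the same loss. Constants in $O(\cdot)$ depend only on the game, and $o_P(1)$ denotes convergence to zero in probability, uniformly in the strategy.

(i) *The arms.* We use normal or binomial arms with means $\frac12+\sigma yN^{-1/2}$, and subtract $\frac12$ from the outcomes, so that the drift is $y$. For a list $x=(x_1,\dots,x_p)$ let $I(x)$ be the following random set of arms. One arm has drift $0$. Among the other $k=K-1$, the arms at distinct uniformly drawn positions $J_1,\dots,J_p$ have drifts $x_1,\dots,x_p$. The remaining, *ordinary*, arms have independent drifts $Y_j$ with distribution $G$. The best drift is $x^*$.

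Choose an integer $\ell\geq1$ with $s=M/(\ell+1)\le\varepsilon$, and cut the outcomes of each arm into blocks of duration $s$. Divide the real line into finitely many cells, namely two half-lines and short bounded intervals. A *word* $h$ is a sequence of $|h|\le\ell$ cells, possibly empty. It is *regular* if it contains no half-line. The *full word* of an arm lists the cells of its first $\ell$ block totals. Let $P_y(h)$ be the probability that the first $|h|$ increments of $W$ over intervals of length $s$ give $h$.

Choose the half-lines so that an irregular full word has $P_y$-probability at most $\varepsilon$ for every $y$ in $X$ or in the support of $G$. For any two such drifts, the log likelihood ratio of a sequence of outcomes of given length is an affine function of their total, with slope bounded as $N\to\infty$. We can therefore make the bounded cells so short that it varies by at most $\varepsilon'=\varepsilon/(\ell+1)$ among sequences with the same regular word.

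Let $p_y$ be the density of such a sequence and $p_G$ its mixture. By the central limit theorem the probabilities of words tend to $P_y(h)$. So for large $N$, and every sequence $z$ with regular word $h$,
$$e^{-2\varepsilon'}\le\frac{p_y(z)/p_G(z)}{P_y(h)/P_G(h)}\le e^{2\varepsilon'} .\tag{5.1}$$

(ii) *The plan.* The player privately generates the arm of drift $0$ and $k$ ordinary arms, with all their outcomes, and runs the strategy on them. Let $\nu_h$ be the number of these $k$ arms whose full word begins with $h$. Such an arm *leaves* $h$ when the strategy asks for the first outcome of its block number $|h|+1$. Let $\nu_h'$ count the arms that have left $h$ so far.

For regular $h$ put $g_h=\nu'_h/\nu_h$, with $0/0=0$, and let $f_h$ be the maximum of $g$ over $h$ and its regular extensions. For irregular $h$ put $f_h=0$. Define a rule $\tau(f)$ as follows: at time $|h|s$, having seen the word $h$, continue for another time $s$ if and only if $U<f_h$. Since $f_h$ does not increase when $h$ is extended,
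$$E_G\tau(f)=s\sum_hP_G(h)f_h,\qquad E_G[(x^*-Y)\tau(f)]=s\sum_hP_G(h)f_h\,E_G(x^*-Y\mid h).\tag{5.2}$$
Here and below the sums run over regular words. The rule $\tau(f)$ increases as the simulation proceeds.

Whenever an arm $j$ leaves a regular word of length $\ell$, the player announces the current $\tau(f)$. If a value is reported, he generates all further outcomes of arm $j$ with that value as drift; if several are reported, he takes the largest. At the end of the simulation he announces $\tau(f)$ once more and stops. This plan does not depend on the list.

(iii) *The simulation is close to a run on $I(x)$.* Let $H_i$ be the full word of $W^i$, and suppose it is regular. Entry $i$ is found when $\nu'_{H_i}$ first exceeds $U^i\nu_{H_i}$. Given the words and the past, each entry still hidden is thus found at the next departure from its word with probability $1/(\nu_{H_i}-\nu'_{H_i})$, independently of the other entries.

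The same law results if we choose in advance independent positions $J_i$, uniform among the arms with full word $H_i$, and declare entry $i$ found when arm $J_i$ leaves $H_i$.

Let $z_j$ denote the first $\ell$ blocks of arm $j$, and $h_j$ their word. The densities of $(z_1,\dots,z_k,J)$ with respect to $p_G^{\otimes k}$ times counting measure are, in this description and in $I(x)$ respectively,
$$\prod_{i\le p}\frac{P_{x_i}(h_{J_i})}{\nu_{h_{J_i}}}\qquad\text{and}\qquad\prod_{i\le p}\frac{p_{x_i}(z_{J_i})}{(k-i+1)\,p_G(z_{J_i})} .$$
Consider the event that the $J_i$ are distinct, their words are regular, and $\nu_h/k=P_G(h)+o(1)$ for all $h$. It has probability $1-O(\varepsilon)-o(1)$ under $I(x)$. On it the ratio of the two densities is $1+O(\varepsilon)+o(1)$, by (5.1). Given $(z,J)$ in this event, the later outcomes have the same law in both descriptions.

Since $\Lambda$ is bounded, we may therefore compute $E(\Lambda)$ from a run of the strategy on $I(x)$, with an error $O(\varepsilon)+o(1)$. In this run $m$ is the largest of $0$ and the $x_i$ whose arms have left their full words. We condition on $J$, and take $f$, $g$ and $\nu'$ at the end of the run.

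(iv) *Comparison of $f$ and $g$.* Enlarge the filtration by revealing each block when it is begun. The posterior distribution of the drift of an ordinary arm then depends only on its own revealed blocks. By (5.1), when such an arm leaves a regular $h$ with $|h|<\ell$, its next cell is a given cell $a$ with conditional probability at most $e^{3\varepsilon'}P_G(ha)/P_G(h)$.

There are at most $k$ departures from $h$, so the martingale formed from these indicators has variance at most $k$. At most $q$ of the $k$ arms are not ordinary. It follows that $g_{ha}\le e^{3\varepsilon'}g_h+o_P(1)$ for regular $ha$. Iterating at most $\ell$ times gives
$$g_h\le f_h\le g_h+O(\varepsilon)+o_P(1).\tag{5.3}$$

(v) *Comparison of the losses.* For $j\le k$ let $T_j'$ be the time spent on arm $j$ within its first $\ell+1$ blocks. All other time is spent on arms of drift at most $m$. Hence the average $\bar L$ of $L$ over $I(x)$ satisfies
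$$\bar L\ge K^{-1}E\sum_{j\text{ ordinary}}(x^*-Y_j)T'_j+E\Big[(x^*-m)\Big(1-K^{-1}\sum_{j\le k}T'_j\Big)\Big].\tag{5.4}$$

Every departure is followed by a complete block, with at most one exception for each arm. At a departure from a regular $h$, the posterior mean of $x^*-Y_j$ is at least $e^{-2\varepsilon'}E_G(x^*-Y\mid h)$, by (5.1). So the first term of (5.4) is at least
$$sK^{-1}\sum_hE(\nu'_h)\,E_G(x^*-Y\mid h)-O(\varepsilon)-o(1).$$
By (5.2) and (5.3) this is at least the expectation of the first term of (3.1), up to errors of the same kind.

Further, $\sum T'_j$ is at most $s\sum\nu'_h$ plus $M$ times the number of arms with an irregular full word. Thus $K^{-1}\sum T_j'\le E_G\tau(f)+O(\varepsilon)+o_P(1)$. Also $K^{-1}\sum T'_j\le1$. The second term of (5.4) therefore bounds the second term of (3.1) in the same way.

We have shown that $E(\Lambda)\le\bar L+O(\varepsilon)+o(1)$ for every list. So the maximum of $L$ is at least $v(G,X,q,M)-O(\varepsilon)-o(1)$ for every strategy. Since $\varepsilon$ and the game are arbitrary, the theorem follows. ∎

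**6. A strategy for general subgaussian arms.**

THEOREM 5: *For fixed $\sigma$, as $K\to\infty$ and $n/K\to\infty$,*
$$\limsup \frac{R(K,n;\mathcal S(\sigma))}{\sigma(Kn)^{1/2}}\le c .$$

PROOF: Fix $0<\varepsilon<1$. By Lemma 2 it suffices to find strategies with $L\le c+11\varepsilon D^2$ for large $K,N$.

Let $M\ge(137/\varepsilon^3)^2$ be a multiple of $\varepsilon$. We shall choose $D_0$ large, depending only on $\varepsilon$, and then $\delta\le\varepsilon/4$ small. Given these, choose $\rho\in(0,1)$ and then $q$ so that
$$80\rho^{1/4}/\delta+(1-\rho)^q\le\delta^2.\tag{6.1}$$
Let $X$ consist of the multiples of $\delta/q$ in $(0,2D_0+2]$.

The distance between two distributions will be the Wasserstein distance, that is, the least $E|Y-Y'|$ over all couplings. The distributions on $(-\infty,0]$ with second moment at most $(D_0+1)^2$ form a compact set. Let $\mathcal G$ be a finite $\delta$-net in this set, consisting of distributions with finite support. For each $G\in\mathcal G$ fix a plan for the game $(G,X,q,M)$ with $E(\Lambda)\le c+\varepsilon$ for all lists. Constants in $O(\cdot)$ will depend on $\varepsilon$ only.

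(i) *The pilot sample.* Draw $\lceil\rho K\rceil$ arms without replacement and run MOSS on them for a time $\rho^{1/2}K$. Call its choice the *reserve*, with drift $y_0$ and gap $\Delta_0$. By (2.2) the reserve falls short of the best arm drawn by at most $40\rho^{1/4}$ in the mean. The gap of the best arm drawn has second moment at most $D^2$.

Sample the reserve for a time $K^{1/2}$, and from now on measure all drifts and totals relative to the estimated drift so obtained. Then $E|y_0|=o(1)$.

Next draw $\lceil K^{1/2}\rceil$ arms with replacement and sample each for a time $K^{1/4}$. Replace positive estimates of their drifts by $0$, and let $G$ be the member of $\mathcal G$ nearest to the empirical distribution of the estimates. All of this adds at most $\rho^{1/2}(D+40)+o(1)D$ to $L$.

(ii) *The examination.* To *examine* an arm, follow $S(t)-\varepsilon t/2$, with fresh outcomes, for a time at most $K^{1/2}$. The arm fails as soon as this walk is at or below $-1/\varepsilon$. Otherwise it passes, and receives as its *label* the point of $X$ nearest to its observed drift.

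If $y\le\varepsilon/4$, then by (2.1) the arm survives to a time $t\ge8/\varepsilon^2$ with probability at most $e^{-\varepsilon^2t/128}$. Hence
$$E(\text{duration})\le137/\varepsilon^2,\qquad P(\text{pass})\le\exp(-\varepsilon^2K^{1/2}/128).\tag{6.2}$$
If $y\ge\varepsilon$, the maximal inequality gives $P(\text{fail})\le e^{-2(y-\varepsilon/2)/\varepsilon}\le e^{-y/\varepsilon}$. Thus, for every $y$,
$$y^+P(\text{fail})\le\varepsilon.\tag{6.3}$$

(iii) *Search and final choice.* Give each arm an independent uniform variable, and a path built by Lemma 3 from pieces of length $\varepsilon$. Play the plan belonging to $G$. Each announced rule is applied to all $K$ arms, their paths being extended only as far as necessary. When a rule first takes the value $M$ on an arm, examine that arm. If it passes, report its label to the plan.

When the plan stops, spend the remaining time on the arm with the largest reported label, or on the reserve if there is none. Do the same if more than $q$ labels are reported.

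(iv) *A rough bound.* Condition on the pilot sample. The reserve and all arms with $y_i>\varepsilon/4$ have gaps at most $\Delta_0+|y_0|$. Any other arm is used in (iii) for an expected time at most
$$2M+137/\varepsilon^2+K\exp(-\varepsilon^2K^{1/2}/128)\le3M.$$
So the conditional contribution of (iii) to $L$ is at most
$$\Delta_0+|y_0|+3MD.\tag{6.4}$$
Together with (i) this gives $L\le CD$, where $C$ depends only on $\varepsilon$. Take $D_0=C/\varepsilon$. For $D\ge D_0$ we then have $L\le\varepsilon D^2$, so we assume $D\le D_0$ from here on.

(v) *The pilot sample is accurate.* By (6.1) and Markov's inequality, outside an event of probability $\delta^2+o(1)$ the first sample contains one of the $q$ best arms, the reserve is within $\delta/2$ of the best arm of that sample, and $|y_0|\le\delta/2$. Then at most $q$ arms have $y_i>\delta$. At least three quarters of all arms have gaps at most $2D_0$, so
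$$-\delta\le y^*\le2D_0+\delta .$$

In particular the empirical distribution of the $\min(y_i,0)$ has second moment at most $(D_0+1)^2$. It is within $\delta+o(1)$ of the empirical distribution $G_K$ of the $y_i$. Sample distributions converge in Wasserstein distance, uniformly under a bound on the variance, and the estimates in the second sample have mean absolute error $o(1)$. So, after excluding a further event of probability $o(1)$, the distance from $G$ to $G_K$ is at most $3\delta$.

By (6.4), the moment bounds in (i) and the Schwarz inequality, the excluded events contribute $O(\delta)+o(1)$ to $L$. We condition on a pilot sample outside them.

(vi) *Cost of the examinations.* At most $K/M$ arms are examined before the time runs out. Whether an arm is examined is independent of the outcomes of its own examination. By (6.2) and the Schwarz inequality, the examinations of arms with $y_i\le\varepsilon/4$ add at most $137\varepsilon^{-2}DM^{-1/2}\le\varepsilon D$ to $L$. There are at most $q$ other arms, and their examinations add $o(1)$.

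(vii) *Comparison with the game.* Imagine the results of all $K$ examinations determined in advance. With probability $1-o(1)$, only arms with $y_i>\varepsilon/4$ pass, and every label is within $\delta/q$ of the true drift. By (6.2) and the bounds in (iv), the contrary event adds $o(1)$ to the cost of search and final choice in $L$. Condition on results of the first kind.

The labels of the passing arms form a list of length at most $q$. Let $x^*$ belong to this list. Then $x^*\le y^*+\delta$. Put $\eta=(y^*-x^*)^+$. Applying (6.3) to a best arm shows that the average of $\eta$ over the examinations is at most $\varepsilon+\delta+o(1)$. We have
$$\Delta_i\le\eta+(x^*-y_i)^+ .$$
The total time is $K$, so the term $\eta$ adds at most $\eta$ to $L$. It remains to bound the cost computed with the gaps $(x^*-y_i)^+$, whose average is at most $2D$. For this we let the search run to its end even if the time is exhausted.

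On $[0,M]$ the laws $P_y$ and $P_{y'}$ differ by at most $|y-y'|M^{1/2}$ in total variation. By Lemma 3 the paths of the passing arms are therefore jointly within $\delta M^{1/2}+o(1)$ of those prescribed by the game. Since $\Lambda=O(1)$,
$$E(\Lambda)\le c+\varepsilon+O(\delta)+o(1).\tag{6.5}$$

Let $\tau$ be the last rule and $\tau^{(i)}$ its value on arm $i$. Arms that do not pass are never reported, so $\tau$ is independent of their paths. Given $\tau$, their values $\tau^{(i)}$ are independent, lie in $[0,M]$, and have means $E_{y_i}\tau+o(1)$. The function $y\mapsto E_y\tau$ has Lipschitz constant $M^{3/2}$. By (v) and the bound on the variance of a sum of independent terms,
$$E\Big|K^{-1}\sum\tau^{(i)}-E_G\tau\Big|\le O(\delta)+o(1).\tag{6.6}$$

Couple $Y\sim G$ and $Y'\sim G_K$ so that $E|Y-Y'|\le3\delta$. The values of $(x^*-y)^+E_y\tau$ at $Y$ and $Y'$ differ by at most
$$M|Y-Y'|+(x^*+|Y|)\min(M,\,M^{3/2}|Y-Y'|).$$
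The Schwarz inequality now gives
$$E\Big[K^{-1}\sum(x^*-y_i)^+\tau^{(i)}\Big]\le E\{E_G[(x^*-Y)\tau]\}+O(\delta^{1/2})+o(1).\tag{6.7}$$

The search spends on arm $i$ a time between $\tau^{(i)}$ and $(1+\varepsilon)(\tau^{(i)}+\varepsilon)$. The arm finally chosen has drift at least $m-\delta$, and is used for a time at most $(K-\sum\tau^{(i)})^+$. By (6.6) and (6.7), these two parts contribute at most
$$(1+\varepsilon)E(\Lambda)+4\varepsilon D+O(\delta^{1/2})+o(1).$$
Adding the contributions of (i), (v), (vi) and $\eta$, and using (6.5), we obtain
$$L\le(1+\varepsilon)(c+\varepsilon)+\varepsilon+5\varepsilon D+O(\delta^{1/2})+o(1).$$
By Theorem 3, $c<2$. Hence $L\le c+11\varepsilon D^2$ for small $\delta$ and large $K,N$. This proves Theorem 5, and with it Theorem 1. ∎
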